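\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Mh}{\widehat M}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Stochastic Modified Equations for Stochastic ADMM:\\
Weak Order Two, and the Sharp Rate for Polyhedral Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic ADMM with a large penalty parameter $1/\eps$ can be modelled by a stochastic differential equation with small noise. Zhou, Yuan, Li and Sun derived such a model, of weak order one, for a family containing standard, linearized and gradient-based ADMM with relaxation. They left open whether there is a simple model of order two, and whether order one persists for $\ell_1$ regularization, as their experiments suggested. We answer both questions. For smooth problems we give an explicit model of weak order two, with no additional smoothness, and we determine the exact set of algorithm parameters for which it is valid. For polyhedral regularizers we couple the iterates with a stochastic differential inclusion so that the whole paths are within $\OO(\eps\log(1/\eps))$. This holds for every finite data set, and for general distributions when the noise is nondegenerate. A strongly convex generalized lasso in two variables attains this error with a linear test function. Thus order one fails for $\ell_1$ regularization, by exactly one logarithm.
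\end{abstract}

\section{Introduction}

Many regularized learning problems take the form
\begin{equation}\label{opt}
\min_{x\in\RR^d}\ V(x):=f(x)+g(Ax),\qquad f(x)=\E f(x,\xi),
\end{equation}
where $f(\cdot,\xi)$ is the convex loss on a sample $\xi$, $g$ is a convex regularizer and $A\in\RR^{m\times d}$. The alternating direction method of multipliers (ADMM) separates the two terms by the constraint $z=Ax$. Its stochastic versions use one fresh sample per iteration. When the penalty parameter $\rho$ is large, $\eps=1/\rho$ acts as a step size. This paper studies how accurately a continuous-time process can then describe the iterates.

\subsection{Variants of Stochastic ADMM}

We use the general scheme (\textbf{G-sADMM}) of Zhou, Yuan, Li and Sun \cite{ZYLS}. Given iid samples $\xi_1,\xi_2,\dots$, it reads
\begin{equation}\label{admm}
\begin{aligned}
x_{k+1}&=\argmin_x\ \hat{\mathcal L}_{k+1}(x),\\
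z_{k+1}&=\argmin_z\Big\{g(z)+\frac\rho2\big|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k\big|^2\Big\},\\
u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1},
\end{aligned}
\end{equation}
where
\begin{align*}
\hat{\mathcal L}_{k+1}(x)={}&(1-\omega_1)f(x,\xi_{k+1})+\omega_1f'(x_k,\xi_{k+1})\cdot(x-x_k)+\frac{c\rho}{2}|x-x_k|^2\\
&+(1-\omega)\frac\rho2|Ax-z_k+u_k|^2+\omega\rho\,A^\top(Ax_k-z_k+u_k)\cdot(x-x_k).
\end{align*}
Here $\alpha\in(0,2)$ is the relaxation parameter, $\omega,\omega_1\in[0,1]$ and $c\ge0$. The standard method has $\omega=\omega_1=c=0$. The linearized method has $\omega=1$, $\omega_1=0$, and the gradient-based method has $\omega=\omega_1=1$. We exclude $(c,\omega)=(0,1)$, for which the $x$-subproblem may have no solution. The initial point $x_0$ is deterministic, $z_0=Ax_0$ and $\rho u_0\in\partial g(z_0)$.

\subsection{Main Results}

Let $\Mh=cI+(1/\alpha-\omega)A^\top A$, and let $\Sigma=\sigma\sigma^\top$ be the covariance of $f'(x,\xi)$. The main theorem of \cite{ZYLS} (Theorem 2 there) states that, for smooth $f$ and $g$, the stochastic modified equation (SME)
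\begin{equation}\label{sme1}
\Mh\,dX_t=-V'(X_t)\,dt+\sqrt\eps\,\sigma(X_t)\,dW_t
\end{equation}
satisfies $\E\varphi(x_k)-\E\varphi(X_{k\eps})=\OO(\eps)$ for $k\eps\le T$. We improve it under the stability condition
\begin{equation}\label{S}
|1-\alpha|\,|c-\omega\mu|<c+(1-\omega)\mu\quad\text{for every eigenvalue $\mu$ of }A^\top A.\tag{S}
\end{equation}
This condition always holds if $\alpha=1$ or $\omega=0$. For $\omega=1$ it means $c>\frac{|1-\alpha|}{1+|1-\alpha|}\|A\|^2$, so it covers the usual choice $c\ge\|A\|^2$.

For smooth $g$, explicit corrections of the drift and of an initial transient reduce the weak error to $\OO(\eps^2)$ (Theorem \ref{thm:two}). Condition \eqref{S} is necessary for this (Proposition \ref{prop:nec}). When $g$ has a polyhedral part, such as the $\ell_1$ norm, we replace $V'$ by $\partial V$ in \eqref{sme1}. The error is then $\OO(\eps\log(1/\eps))$, both weakly and pathwise (Theorem \ref{thm:poly}), and this rate is attained (Theorem \ref{thm:lower}).

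\subsection{Review and Related Work}

\emph{Continuous models of ADMM.}
The deterministic limit is a differential equation for smooth problems \cite{FRV} and a differential inclusion for nonsmooth ones \cite{YZLS}. The stochastic model \eqref{sme1} is from \cite{ZYLS}, whose Remark 1 raises the two questions treated here. The later account \cite{Li} also gives order one for smooth problems. For a nonsmooth linearized method, Guo, Wang and Xiao \cite{GWX} derive a diffusion model after replacing the regularizer by its Moreau envelope. We know of no earlier second-order model for \eqref{admm}, nor of a sharp rate for the unsmoothed inclusion with a polyhedral regularizer.

\emph{Modified equations for SGD.}
Second-order models of stochastic gradient descent are given in \cite{LTE,HLLL}. These results concern a Markov chain in $x$ alone, whereas \eqref{admm} also carries a fast random residual. We borrow from Feng et al.\ \cite{FGLLL} the use of a truncated expansion of the backward Kolmogorov equation in place of its exact solution.

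\emph{Strong approximation and polyhedral dynamics.}
Combining a Koml\'os--Major--Tusn\'ady coupling with a Lipschitz solution map goes back to Kurtz \cite{Kurtz}. We use Zaitsev's multidimensional coupling \cite{Z98}. Lipschitz continuity of reflection maps in polyhedra is classical \cite{DI,KV}, and our Lyapunov function in Proposition \ref{prop:lip} is adapted from that theory; see \cite{Krejci}. Sharifnassab, Tsitsiklis and Golestani \cite{STG} bound the distance between a perturbed and an unperturbed polyhedral subgradient flow. We need the corresponding bound for two perturbed flows with nearly active subgradients, and we prove it in Appendix \ref{app:A}. Our lower bound uses large Brownian increments over logarithmic windows, as in the Erd\H os--R\'enyi law \cite{ER}.

\subsection{Contributions}
\begin{itemize}
\item We raise the weak order from one to two, with the same test functions as \cite{ZYLS} and with possibly degenerate noise.
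\item We find the exact parameter range of the second-order result. We also show that the first-order statement, given in \cite{ZYLS,Li} for all $c\ge0$, needs a restriction on $c$.
\item We justify the stochastic differential inclusion for polyhedral regularizers with a pathwise rate. No strong convexity or strict complementarity is assumed.
\item We disprove weak order one for the generalized lasso by a matching lower bound.
\end{itemize}

\subsection{Notations and Assumptions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Primes denote derivatives in space. The horizon $T$ is fixed and $\eps$ is sufficiently small. Constants $C$, including those in $\OO(\cdot)$, are deterministic and independent of $\eps$ and $k$. They may depend on the problem, the parameters, $x_0$, $T$, the test function and $p$.

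\textbf{Assumption I} (in force throughout). $A$ has full column rank. Almost surely, $f(\cdot,\xi)$ is convex with $L$-Lipschitz gradient and $|f'(0,\xi)|\le L$. The regularizer is $g=g_0+g_1$, where $g_0$ is convex with $L$-Lipschitz gradient and $g_1(z)=\max_i(\bar a_i\cdot z+\beta_i)$ is a maximum of finitely many affine functions.

Put $\eta(x,\xi)=f'(x,\xi)-f'(x)$, $\Sigma(x)=\E[\eta\eta^\top]$ and $\sigma=\Sigma^{1/2}$. The map $\sigma$ is Lipschitz (Appendix \ref{app:A}). We use the commuting symmetric matrices
\[
M=cI+(1-\omega)A^\top A,\quad B=(1-\alpha)M^{-1}(cI-\omega A^\top A),\quad G=\Mh^{-1},\quad K=\frac{1-\alpha}{\alpha^2}\,GA^\top A .
\]
Here $M\succ0$, and \eqref{S} says that $\|B\|<1$. Since
\begin{equation}\label{MB}
\alpha\Mh=M(I-B),
\end{equation}
condition \eqref{S} implies $\Mh\succ0$.

\textbf{Assumption II} (for Theorem \ref{thm:two}). $g_1=0$. The functions $g$ and $f(\cdot,\xi)$ are $C^5$, with derivatives up to order five bounded on every ball, uniformly in $\xi$.

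Assumptions I and II follow from those of \cite{ZYLS}. For the nonsmooth case, let $\bar x_t$ be the solution of $\Mh\dot{\bar x}\in-\partial V(\bar x)$ with $\bar x_0=x_0$. It is Lipschitz in $t$.

\textbf{Assumption III} (for Theorem \ref{thm:poly}). For $t\le T$ we can write $\eta(\bar x_t,\xi)=S(t)\zeta(t,\xi)$, where $S:[0,T]\to\RR^{d\times q}$ is Lipschitz, and $\zeta(t,\xi)$ is uniformly bounded with mean zero and identity covariance.

Assumption III holds in each of the following cases.
\begin{enumerate}
\item $\Sigma(\bar x_t)$ is nonsingular for $t\le T$. Take $S(t)=\sigma(\bar x_t)$.
\item $\xi$ takes finitely many values, or $f(\cdot,\xi)$ is quadratic. The coordinates of all the functions $\eta(x,\cdot)$ then span a finite-dimensional space of bounded centred random variables. Let $\zeta$ be an orthonormal basis of it, and take $S(t)=\E[\eta(\bar x_t,\xi)\zeta^\top]$.
\end{enumerate}

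\section{Weak Approximation to Stochastic ADMM}

We begin with smooth problems. Define
\begin{equation}\label{b}
v=-GV',\qquad
b=\Big(\omega_1Gf''-\big(K+\tfrac12I\big)GV''\Big)v+\frac{1-\omega_1}{2}\,G\,\nabla\tr\big(M^{-1}\Sigma\big).
\end{equation}

\begin{theorem}[Second-order SME for G-sADMM]\label{thm:two}
Suppose that Assumptions I, II and condition \eqref{S} hold. Let $X$ solve
\begin{equation}\label{sme2}
dX_t=\big(v(X_t)+\eps\,b(X_t)\big)dt+\sqrt\eps\,G\sigma(X_t)\,dW_t,\qquad X_0=x_0+\eps Kv(x_0).
\end{equation}
Then for every $\varphi\in C^4(\RR^d)$ of polynomial growth and all $0\le k\le T/\eps$,
\begin{equation}\label{two}
\big|\E\varphi\big(x_k+\eps KB^kv(x_0)\big)-\E\varphi(X_{k\eps})\big|\le C\eps^2 .
\end{equation}
In particular,
\[
\big|\E\varphi(x_k)-\E\varphi(X_{k\eps})\big|\le C\big(\eps^2+\eps\|KB^k\|\big).
\]
\end{theorem}

The deterministic transient $\eps KB^kv(x_0)$ vanishes if $\alpha=1$. For the standard method with any relaxation it vanishes for $k\ge1$. In all cases it is $\OO(\eps^2)$ after $\OO(\log(1/\eps))$ steps.

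\begin{proof}[Sketch of proof]
The residual $r_k=Ax_k-z_k$ enters the increment of $x_k$ at leading order. It cancels from the increment of $y_k=x_k-\alpha^{-1}GA^\top r_k$, and affects $y_k$ only through the points at which gradients are evaluated. The mean of $r_k$ gives the terms containing $K$. Its fluctuation has size $\eps$ but short memory, so its correlation with Lipschitz functions of $y_k$ is $\OO(\eps^2)$. This suffices to match moments to second order.
\end{proof}

Complete proofs of all theorems are in Appendix \ref{app:B}.

\begin{remark}
For smooth problems, weak order one does not identify the noise. Our proof shows that $\E\varphi(x_k)=\varphi(\bar x_{k\eps})+\OO(\eps)$, so the noiseless flow already has that order. Theorem \ref{thm:two}, applied to linear and quadratic $\varphi$, gives $\operatorname{Cov}(x_k)=\operatorname{Cov}(X_{k\eps})+\OO(\eps^2)$ for covariances of size $\OO(\eps)$.
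\end{remark}

\begin{remark}
The last term of \eqref{b} arises because an implicit step uses the same sample in the Hessian and in the gradient. It involves $M$ rather than $\Mh$.
\end{remark}

\begin{remark}
The argument of \cite{ZYLS} treats $\alpha r_k+(\alpha-1)(z_{k+1}-z_k)$ as $\OO(\eps^2)$ on each path. We cannot use this estimate. For the standard method with $A=1$, $g=0$ and $f(x,\xi)=\xi x$, the quantity equals $\alpha(1-\alpha)\eps(\xi_{k+1}-\xi_k)$. Proposition \ref{prop:dec} is the averaged estimate that replaces it.
\end{remark}

\begin{proposition}[Necessity of \eqref{S}]\label{prop:nec}
Suppose that \eqref{S} fails. Then either $\Mh$ is singular, or there is a problem satisfying Assumptions I and II with the following property. For $\varphi(x)=|x|^2$, the weak errors of both \eqref{sme1} and \eqref{sme2} are of exact order $\eps$ if $\|B\|=1$, and tend to infinity if $\|B\|>1$.
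\end{proposition}

This is proved in Example 1. For nonsmooth $g$, the model proposed formally in \cite{ZYLS} is
\begin{equation}\label{sdi}
\Mh\,dX_t\in-\partial V(X_t)\,dt+\sqrt\eps\,\sigma(X_t)\,dW_t,\qquad X_0=x_0 .
\end{equation}
It has a unique strong solution (Appendix \ref{app:A}).

\begin{theorem}[Polyhedral regularizers]\label{thm:poly}
Suppose that Assumptions I, III and condition \eqref{S} hold. The iterates \eqref{admm} and the solution of \eqref{sdi} can be constructed on one probability space so that, for every $p\in[1,\infty)$,
\begin{equation}\label{strong}
\Big\|\max_{k\le T/\eps}\big(|x_k-X_{k\eps}|+|z_k-AX_{k\eps}|\big)\Big\|_p\le C\eps\log(1/\eps).
\end{equation}
Consequently, for every locally Lipschitz $\varphi$ whose gradient has polynomial growth,
\[
\max_{k\le T/\eps}\big|\E\varphi(x_k)-\E\varphi(X_{k\eps})\big|\le C\eps\log(1/\eps).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
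The iterates solve a perturbed subgradient flow, driven by the summed gradient noise, in which only affine pieces within $\OO(\eps)$ of the maximum are used. Up to $\OO(\eps)$, such paths are Lipschitz functions of their input in the supremum norm. Evaluating the noise along $\bar x$ costs $\OO(\eps)$ and makes its increments independent. Zaitsev's coupling then applies.
\end{proof}

\begin{theorem}[The logarithm is necessary]\label{thm:lower}
Let $d=2$, $x_0=0$, let $g$ be the $\ell_1$ norm on $\RR^3$, and let
\[
A=\begin{pmatrix}0&1\\1&1\\1&-1\end{pmatrix},\qquad f(x,\xi)=\tfrac12\big|x-(2,-\xi)\big|^2,\qquad \mathbb P(\xi=\pm1)=\tfrac12 .
\]
Let $\varphi(x)=x^{(1)}$ be the first coordinate. For every $T>0$ and all parameters satisfying \eqref{S}, there is $c_*>0$ such that the solution of \eqref{sdi} satisfies
\[
\E\varphi(X_{k\eps})-\E\varphi(x_k)\ge c_*\,\eps\log(1/\eps),\qquad k=\lfloor T/\eps\rfloor,
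\]
for all sufficiently small $\eps$.
\end{theorem}

\begin{proof}[Sketch of proof]
The origin minimizes every sampled objective, and the iterates stay within $\OO(\eps)$ of it. Gaussian noise is unbounded, and it produces rare excursions of $X^{(2)}$ of height proportional to $\eps\log(1/\eps)$. The penalty pushes $X^{(1)}$ up during each excursion. Afterwards $X^{(1)}$ decays only on a time scale of order one, so the largest excursion is still visible at time $T$.
\end{proof}

\section{Examples}

The following examples can be solved exactly. In both, $\xi=\pm1$ with equal probability and $x_0=0$.

\textbf{Example 1: unstable parameters} (proof of Proposition \ref{prop:nec}).
Suppose that \eqref{S} fails and $\Mh$ is invertible. Choose a unit eigenvector $e$ of $A^\top A$, with eigenvalue $\mu$, such that $Be=\beta e$ and $|\beta|=\|B\|\ge1$. Then $\alpha\ne1$, and $\beta\ne1$ by \eqref{MB}. Write $Ge=ae$, and take $g=0$ and $f(x,\xi)=\xi\,e\cdot x$. The identities \eqref{r} and \eqref{y} below, which do not use \eqref{S}, give
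\[
x_k=-\eps\sum_{j=1}^k\big(a+\tilde a\beta^{k-j}\big)\xi_j\,e,\qquad \tilde a=\frac{(1-\alpha)a\mu}{\alpha(c+(1-\omega)\mu)}\ne0 .
\]
Both SMEs have the solution $X_t=\sqrt\eps\,a\,(e\cdot W_t)\,e$. Hence
\[
\E|x_k|^2-\E|X_{k\eps}|^2=\eps^2\sum_{j=0}^{k-1}\big(\tilde a^2\beta^{2j}+2a\tilde a\beta^j\big).
\]
At $k=\lfloor T/\eps\rfloor$, this equals $\tilde a^2T\eps+\OO(\eps^2)$ if $\beta=-1$, and it tends to infinity if $|\beta|>1$. \qed

Positivity of $\Mh$ does not prevent this. For $A=1$, $\omega=1$, $\alpha=\frac12$ and $c=\frac14$, we have $\Mh=\frac54$ and $\beta=-\frac32$.

\textbf{Example 2: the noise term is needed in Theorem \ref{thm:poly}.}
Take $A=1$, $g(z)=|z|$, $f(x,\xi)=(1+\xi)x$, and the standard method with $\alpha=1$. Then $z_{k+1}$ is the soft threshold of $z_k-\eps(1+\xi_{k+1})$ at level $\eps$. By induction, $z_{k+1}=\min(z_k-\eps\xi_{k+1},0)$, which is a reflected random walk. Since $x_k=z_k+\OO(\eps)$, we get $\E x_{\lfloor T/\eps\rfloor}\sim-\sqrt{2T\eps/\pi}$, whereas $\bar x\equiv0$. The deterministic inclusion therefore has weak order only $1/2$.

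\section{Conclusion}

For smooth problems, G-sADMM has an explicit SME of weak order two, valid exactly under the stability condition \eqref{S}. For polyhedral regularizers, the stochastic differential inclusion has worst-case error of exact order $\eps\log(1/\eps)$, in both the weak and the pathwise sense.

\section{Future Work}

Our bounds concern a fixed horizon, and we have not tracked their dependence on $d$, $q$ or the polyhedron. Assumption III is used only to apply the Gaussian coupling, and it may be removable. The example in Theorem \ref{thm:lower} has degenerate noise and a penalty that couples the coordinates. We do not know whether the logarithm can occur when $\Sigma$ is nonsingular or when $A=I$.

\appendix

\section{Gaussian Coupling and Polyhedral Inclusions}\label{app:A}

We use two published inequalities. The first is the bounded case of Zaitsev's theorem \cite{Z98}; see Theorem 2 and Section 3 of \cite{Z02}.

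\begin{theorem}[Zaitsev]\label{thm:Z}
Let $\zeta_0,\dots,\zeta_{n-1}\in\RR^q$ be independent, with mean zero, identity covariance and $|\zeta_j|\le\tau$. They can be coupled with independent standard Gaussian vectors $N_0,\dots,N_{n-1}$ so that
\[
\E\exp\Big(C^{-1}\max_{k\le n}\Big|\sum_{j<k}(\zeta_j-N_j)\Big|\Big)\le(n+2)^C,\qquad C=C(q,\tau).
\]
In particular, the maximum is $\OO(\log(n+2))$ in every $L^p$, $p<\infty$.
\end{theorem}

The second is the Araki--Yamagami inequality \cite{AY}: the map $H\mapsto(H^*H)^{1/2}$ is $\sqrt2$-Lipschitz in the Hilbert--Schmidt norm. Apply it to the operators $H_x:\RR^d\to L^2$ given by $H_xa=a\cdot\eta(x,\cdot)$. Since $H_x^*H_x=\Sigma(x)$, it shows that $\sigma$ is Lipschitz.

Now assume \eqref{S}, so that $G\succ0$. Write $V=V_0+h$, where $V_0=f+g_0\circ A$ and $h(x)=\max_i(a_i\cdot x+\beta_i)$ with $a_i=A^\top\bar a_i$. For $\delta\ge0$ put
\[
D_\delta(x)=\conv\{a_i:\ a_i\cdot x+\beta_i\ge h(x)-\delta\}.
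\]
These sets increase with $\delta$, and $D_0=\partial h$.

\begin{definition}
A bounded measurable path $x$ on $[0,T]$ is a \emph{$\delta$-solution with input $w$} if
\[
x(t)=x_0-G\int_0^t\big(V_0'(x(s))+\gamma(s)\big)ds+w(t),\qquad t\le T,
\]
for a measurable $\gamma$ with $\gamma(s)\in D_\delta(x(s))$ for almost every $s$. A solution of \eqref{sdi} is a continuous adapted process $X$ that is a $0$-solution with input $\sqrt\eps\,G\int_0^t\sigma(X_s)\,dW_s$.
\end{definition}

\begin{proposition}\label{prop:lip}
If $x^1,x^2$ are $\delta$-solutions with inputs $w^1,w^2$, then for $t\le T$,
\[
\sup_{s\le t}|x^1(s)-x^2(s)|\le C\Big(\delta+\sup_{s\le t}|w^1(s)-w^2(s)|\Big),
\]
where $C$ does not depend on $\delta$ or on the inputs.
\end{proposition}

\begin{proof}
The substitution $x=G^{1/2}\tilde x$ replaces $a_i$ by $G^{1/2}a_i$ and reduces the claim to $G=I$. Let $\mathcal N=\{a_i-a_j\}$ and $\nu=\max_{n\in\mathcal N}|n|$. If $\nu=0$ the claim is Gronwall's inequality, so assume $\nu>0$.

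\emph{Step 1: a Lyapunov function.}
Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $\mathcal N$, including $\{0\}$. Let $\chi>0$ be the minimum of $\dist(n,E)$ over $E\in\mathcal E$ and $n\in\mathcal N\setminus E$. Define
\[
\pi_0=0,\qquad \pi_{j+1}=\pi_j+\chi^{-2}\big(2+\nu\sqrt{\pi_j}\big)^2,\qquad
H(e)=\max_{E\in\mathcal E}\big(\dist(e,E)^2+\pi_{\dim E}\big).
\]
Then $H(e)\ge|e|^2$ and $H(0)\le\pi_d$. Suppose that $E$ attains the maximum at $e$. Let $j=\dim E$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. We claim that
\begin{equation}\label{sign}
n\in\mathcal N,\quad n\cdot e\ge-1\qquad\Longrightarrow\qquad n\cdot\Pi e\ge0 .
\end{equation}
This is clear if $n\in E$. Otherwise, comparing $E$ with $\{0\}$ gives $|e-\Pi e|^2\le\pi_j$, so $n\cdot\Pi e\ge-1-\nu\sqrt{\pi_j}$. Comparing $E$ with $E+\RR n$ gives
\[
\frac{(n\cdot\Pi e)^2}{|\Pi n|^2}\ge\pi_{j+1}-\pi_j ,
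\]
so $|n\cdot\Pi e|\ge2+\nu\sqrt{\pi_j}$. Together the two bounds force $n\cdot\Pi e>0$.

\emph{Step 2: comparison of the paths.}
Fix $t$ and put
\[
\tilde w(s)=w^1(s)-w^2(s)-\int_0^s\big(V_0'(x^1)-V_0'(x^2)\big).
\]
Take any $D>2\delta+\nu\sup_{s\le t}|\tilde w(s)|$, and let $e(s)=-D^{-1}\int_0^s(\gamma^1-\gamma^2)$. Then $x^1-x^2=De+\tilde w$.

For almost every $s\le t$, the vector $\gamma^1-\gamma^2$ is a convex combination of vectors $n=a_i-a_j$, where piece $i$ is within $\delta$ of the maximum at $x^1(s)$ and piece $j$ is within $\delta$ of the maximum at $x^2(s)$. For such a pair,
\[
n\cdot x^1+\beta_i-\beta_j\ge-\delta,\qquad -n\cdot x^2+\beta_j-\beta_i\ge-\delta .
\]
Adding gives $n\cdot(x^1-x^2)\ge-2\delta$, and hence $n\cdot e\ge-1$.

The function $H(e(s))$ is Lipschitz. At a time where it and $e$ are both differentiable, its derivative equals that of any maximizing branch, namely $2\Pi e\cdot\dot e$. By \eqref{sign} this is nonpositive almost everywhere. Thus $|e(s)|^2\le H(0)\le\pi_d$ on $[0,t]$. Letting $D$ decrease to its lower bound, we obtain
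\[
\sup_{s\le t}|x^1-x^2|\le C\Big(\delta+\sup_{s\le t}|\tilde w|\Big).
\]
Since $V_0'$ is Lipschitz, Gronwall's inequality finishes the proof.
\end{proof}

For continuous $w$ with $w(0)=0$, a $0$-solution exists. Indeed, the equation for $x-w$ is a differential inclusion whose right side is upper semicontinuous, has nonempty compact convex values and grows linearly \cite[Chapter 2]{AC}. By Proposition \ref{prop:lip}, the solution is unique and is a nonanticipative Lipschitz function of $w$. As $\sigma$ is Lipschitz, Picard iteration gives a unique strong solution of \eqref{sdi}. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities bound every moment of $\sup_{t\le T}|X_t|$, uniformly in $\eps\le1$. The path $\bar x$ is the $0$-solution with zero input.

\section{Proofs of the Main Theorems}\label{app:B}

Put $\lambda_k=u_k/\eps$ and $r_k=Ax_k-z_k$. Write $\Delta x_k=x_{k+1}-x_k$, and similarly for other sequences. Set
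\[
P_k=\omega_1f'(x_k,\xi_{k+1})+(1-\omega_1)f'(x_{k+1},\xi_{k+1})+A^\top\lambda_k .
\]
Both subproblems in \eqref{admm} are strongly convex. Their optimality conditions and the multiplier update give $\lambda_k\in\partial g(z_k)$ for all $k$, and
\begin{align}
M\Delta x_k+A^\top r_k&=-\eps P_k,\label{x}\\
\Delta z_k+\eps\Delta\lambda_k&=\alpha(r_k+A\Delta x_k).\label{z}
\end{align}
Let $R=(1-\alpha)(I-AM^{-1}A^\top)$. Then
\begin{equation}\label{r}
\begin{aligned}
r_{k+1}&=(1-\alpha)(r_k+A\Delta x_k)+\eps\Delta\lambda_k\\
&=Rr_k-\eps(1-\alpha)AM^{-1}P_k+\eps\Delta\lambda_k .
\end{aligned}
\end{equation}
The matrix $R$ is symmetric, satisfies $RA=AB$, and equals $(1-\alpha)I$ on $\ker A^\top$. So \eqref{S} implies $\theta:=\|R\|<1$.

Let $\kappa=(1-\alpha)/\alpha$, so that $\Mh=M+\kappa A^\top A$. Define
\[
y_k=x_k-\alpha^{-1}GA^\top r_k .
\]
By the first line of \eqref{r}, $\Mh\Delta y_k=M\Delta x_k+A^\top r_k-\eps\alpha^{-1}A^\top\Delta\lambda_k$. With \eqref{x} this gives the exact identity
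\begin{equation}\label{y}
\Mh\Delta y_k=-\eps\big(P_k+\alpha^{-1}A^\top\Delta\lambda_k\big),\qquad y_0=x_0 .
\end{equation}
From now on \eqref{S} holds and $k\le T/\eps$.

\begin{proposition}\label{prop:bound}
Almost surely, $x_k,z_k,\lambda_k,P_k$ are $\OO(1)$, and $r_k,\Delta x_k,\Delta z_k,\Delta y_k$ are $\OO(\eps)$.
\end{proposition}

\begin{proof}
Let $s_k=1+|x_k|$. By Assumption I, $|\lambda_k|\le C(s_k+|r_k|)$ and $|P_k|\le C(s_k+|r_k|+|\Delta x_k|)$. For small $\eps$, \eqref{x} therefore gives
\[
|\Delta x_k|\le C_1(|r_k|+\eps s_k).
\]
Monotonicity of $\partial g$ gives $\Delta\lambda_k\cdot\Delta z_k\ge0$, so \eqref{z} implies $|\Delta z_k|\le\alpha|r_k+A\Delta x_k|$. Also $|\Delta\lambda_k|\le L|\Delta z_k|+C$, because $\partial g_1$ is bounded. With $\bar\theta=(1+\theta)/2$, \eqref{r} now yields
\[
|r_{k+1}|\le\bar\theta|r_k|+C\eps s_k .
\]
Hence $s_k+C_1|r_k|/(1-\bar\theta)$ grows by a factor of at most $1+C\eps$ per step, and $s_k=\OO(1)$. Since $r_0=0$, the last display gives $r_k=\OO(\eps)$. The other bounds follow.
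\end{proof}

\subsection{Smooth regularizers}

Let Assumption II hold. Then $\lambda_k=g'(z_k)$ and $\Delta\lambda_k=\OO(\eps)$. By Proposition \ref{prop:bound}, all Taylor expansions along the iterates take place in a fixed ball. Write $\E_k$ for expectation given $\xi_1,\dots,\xi_k$, and define
\[
\eta_k=\eta(y_k,\xi_{k+1}),\qquad e_k=r_k-\eps\kappa Av(y_k),\qquad \hat y_k=y_k+\eps Kv(y_k).
\]
Then $\E_k\eta_k=0$, $e_k=\OO(\eps)$, $\Delta\hat y_k=\OO(\eps)$ and $\hat y_0=X_0$. Since $K=\kappa\alpha^{-1}GA^\top A$,
\begin{equation}\label{xy}
x_k=\hat y_k+\alpha^{-1}GA^\top e_k .
\end{equation}

\begin{proposition}\label{prop:dec}
Let $\psi$ be a row-vector function that is bounded and Lipschitz on a ball containing all $\hat y_k$. Then
\[
\E\big[\psi(\hat y_k)(e_k-R^ke_0)\big]=\OO(\eps^2).
\]
The constant depends on $\psi$ only through these two bounds.
\end{proposition}

\begin{proof}
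We have $P_k=-\Mh v(y_k)+\eta_k+\OO(\eps)$. Insert this in \eqref{r}. Using $RA=AB$ and $v(y_{k+1})=v(y_k)+\OO(\eps)$, we get
\[
e_{k+1}=Re_k+\eps A\big[\kappa(B-I)+(1-\alpha)M^{-1}\Mh\big]v(y_k)-\eps(1-\alpha)AM^{-1}\eta_k+\OO(\eps^2).
\]
The bracket vanishes by \eqref{MB}. As $\theta<1$, iteration gives
\[
e_k-R^ke_0=-\eps(1-\alpha)\sum_{j<k}R^{k-1-j}AM^{-1}\eta_j+\OO(\eps^2).
\]
Multiply by $\psi(\hat y_k)$ and take expectations. Because $\E_j\eta_j=0$, in the $j$th term we may replace $\psi(\hat y_k)$ by $\psi(\hat y_k)-\psi(\hat y_j)=\OO((k-j)\eps)$. The sums $\sum_{j<k}(k-j)\theta^{k-1-j}$ are bounded, which proves the claim.
\end{proof}

\begin{proposition}\label{prop:mom}
There is a $C^1$ matrix function $\Lambda$, independent of $\eps$, such that
\begin{align*}
\E_k\Delta\hat y_k&=\eps v+\eps^2\big(b+\tfrac12v'v\big)+\eps\Lambda e_k+\OO(\eps^3),\\
\E_k\big[\Delta\hat y_k\Delta\hat y_k^\top\big]&=\eps^2\big(vv^\top+G\Sigma G\big)+\OO(\eps^3),
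\end{align*}
where all functions are evaluated at $\hat y_k$.
\end{proposition}

\begin{proof}
We first evaluate all functions at $y_k$, and derivatives of $g$ at $Ay_k$. By \eqref{xy} and \eqref{x},
\begin{equation}\label{dx}
x_k-y_k=\eps Kv+\alpha^{-1}GA^\top e_k,\qquad
\Delta x_k=\eps v-M^{-1}A^\top e_k-\eps M^{-1}\eta_k+\OO(\eps^2).
\end{equation}
By \eqref{z}, $z_k+\alpha^{-1}\Delta z_k=Ax_{k+1}+\OO(\eps^2)$. Taylor expansion therefore gives
\begin{align*}
P_k+\alpha^{-1}A^\top\Delta\lambda_k={}&V'+\eta_k+f''(y_k,\xi_{k+1})\big(x_k-y_k+(1-\omega_1)\Delta x_k\big)\\
&+A^\top g''A\,(x_k-y_k+\Delta x_k)+\OO(\eps^2).
\end{align*}
The sample Hessian is correlated with the term $\eta_k$ in $\Delta x_k$. Since $\eta'$ is symmetric,
\[
\E_k\big[f''(y_k,\xi_{k+1})M^{-1}\eta_k\big]=\E_\xi\big[\eta'M^{-1}\eta\big]=\tfrac12\nabla\tr(M^{-1}\Sigma).
\]
Put $b_0=\omega_1Gf''v+\frac{1-\omega_1}2G\nabla\tr(M^{-1}\Sigma)$. Using \eqref{y}, \eqref{dx} and $v'=-GV''$, we obtain
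\[
\E_k\Delta y_k=\eps v+\eps^2\big(v'(K+I)v+b_0\big)+\eps\Lambda e_k+\OO(\eps^3),
\]
where $\Lambda=G\big[(V''-\omega_1f'')M^{-1}-\alpha^{-1}V''G\big]A^\top$.

Next, $\E_k\Delta\hat y_k=\E_k\Delta y_k+\eps^2Kv'v+\OO(\eps^3)$ and $v(y_k)=v(\hat y_k)-\eps v'Kv+\OO(\eps^2)$. Moving the base point to $\hat y_k$ in the remaining terms costs $\OO(\eps^3)$. The coefficient of $\eps^2$ becomes
\[
v'(K+I)v+b_0+Kv'v-v'Kv=(K+I)v'v+b_0=b+\tfrac12v'v .
\]
This proves the first formula. The second follows from $\Delta\hat y_k=\eps(v-G\eta_k)+\OO(\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
\emph{Step 1: an approximate backward solution.}
The field $v$ is globally Lipschitz and $C^4$, so its flow $\Phi_t(x)$ is jointly $C^4$. The field $b$ is $C^3$. It has linear growth, since the Hessians and $\eta'$ are bounded. The generator of \eqref{sme2} is $\mathcal L_0+\eps\mathcal L_1$, where
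\[
\mathcal L_0=v\cdot\nabla,\qquad \mathcal L_1=b\cdot\nabla+\tfrac12G\Sigma G:\nabla^2 .
\]
Define
\[
U_0(t,x)=\varphi(\Phi_t(x)),\qquad U_1(t,x)=\int_0^t(\mathcal L_1U_0)\big(s,\Phi_{t-s}(x)\big)ds,\qquad U=U_0+\eps U_1 .
\]
Then $U_0$ is jointly $C^4$, $U_1$ is jointly $C^2$, $U(0,\cdot)=\varphi$, and
\begin{equation}\label{transport}
\partial_tU_0=\mathcal L_0U_0,\qquad \partial_tU_1=\mathcal L_0U_1+\mathcal L_1U_0 .
\end{equation}
Fix $t=n\eps\le T$. We show that both expectations in \eqref{two}, at $k=n$, equal $U(t,X_0)+\OO(\eps^2)$.

\emph{Step 2: the diffusion.}
The coefficients of \eqref{sme2} are locally Lipschitz with linear growth. So $X$ exists and is unique, and $\sup_{s\le T}|X_s|$ has all moments bounded uniformly in $\eps$. By BDG, the same is true of $Z=\sup_{s\le T}|\int_0^sG\sigma(X)\,dW|$. Gronwall's inequality gives $\sup_{s\le T}|X_s|\le C(1+\sqrt\eps Z)$. Hence the exit time $\varsigma$ from a sufficiently large fixed ball satisfies
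\[
\mathbb P(\varsigma\le T)\le\mathbb P(Z\ge\eps^{-1/2})=\OO(\eps^4).
\]
By \eqref{transport}, $(-\partial_t+\mathcal L_0+\eps\mathcal L_1)U=\eps^2\mathcal L_1U_1$, which is $\OO(\eps^2)$ on that ball. Apply It\^o's formula to $U(t-s,X_s)$ up to time $t\wedge\varsigma$, and use Cauchy--Schwarz on the event $\{\varsigma\le t\}$. This gives
\[
\E\varphi(X_t)=U(t,X_0)+\OO(\eps^2).
\]

\emph{Step 3: the iterates.}
For $k<n$, expand $U_0$ to second order and $U_1$ to first order around $(t-k\eps,\hat y_k)$. Denote their increments up to $(t-(k+1)\eps,\hat y_{k+1})$ by $\Delta U_0$ and $\Delta U_1$. Note that $\mathcal L_0^2=vv^\top:\nabla^2+(v'v)\cdot\nabla$. Proposition \ref{prop:mom} therefore gives
\begin{align*}
\E_k\Delta U_0&=\eps(\mathcal L_0-\partial_t)U_0+\tfrac{\eps^2}2(\mathcal L_0-\partial_t)^2U_0+\eps^2\mathcal L_1U_0+\eps\nabla U_0^\top\Lambda e_k+\OO(\eps^3),\\
\eps\,\E_k\Delta U_1&=\eps^2(\mathcal L_0-\partial_t)U_1+\OO(\eps^3).
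\end{align*}
By \eqref{transport}, their sum is $\eps\nabla U_0^\top\Lambda e_k+\OO(\eps^3)$. By Proposition \ref{prop:dec} and $e_0=\OO(\eps)$, its expectation is $\OO(\eps^3+\eps^2\theta^k)$. Summing over $k<n$ yields
\[
\E\varphi(\hat y_n)=U(t,X_0)+\OO(\eps^2).
\]

Finally, $e_0=-\eps\kappa Av(x_0)$ and $RA=AB$ give $\alpha^{-1}GA^\top R^ne_0=-\eps KB^nv(x_0)$. So \eqref{xy} becomes
\[
x_n+\eps KB^nv(x_0)=\hat y_n+\alpha^{-1}GA^\top(e_n-R^ne_0).
\]
Expand $\varphi$ to first order at $\hat y_n$, with remainder $\OO(\eps^2)$. The linear term has expectation $\OO(\eps^2)$ by Proposition \ref{prop:dec}. This proves \eqref{two}. The second bound of the theorem follows because $\varphi$ is Lipschitz on bounded sets.
\end{proof}

\subsection{Polyhedral regularizers}

We now drop Assumption II. Let $x^\eps(t)=x_{\lfloor t/\eps\rfloor}$.

\begin{proposition}\label{prop:delta}
The path $x^\eps$ is a $C\eps$-solution with an input of the form
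\[
w^\eps(t)=-\eps G\sum_{j<\lfloor t/\eps\rfloor}\eta(x_j,\xi_{j+1})+\OO(\eps).
\]
\end{proposition}

\begin{proof}
The vector $\gamma_j=A^\top(\lambda_j-g_0'(z_j))$ is a convex combination of those $a_i$ whose pieces attain the maximum in $g_1(z_j)$. Since $Ax_j-z_j=\OO(\eps)$, these pieces are within $C\eps$ of the maximum at $Ax_j$. Thus $\gamma_j\in D_{C\eps}(x_j)$. By Proposition \ref{prop:bound},
\[
P_j=V_0'(x_j)+\gamma_j+\eta(x_j,\xi_{j+1})+\OO(\eps).
\]
Sum \eqref{y} over $j<k$. The terms $\eps\Delta\lambda_j$ telescope to $\OO(\eps)$, and $x_k-y_k=\OO(\eps)$. Hence
\[
x_k=x_0-\eps G\sum_{j<k}\big(V_0'(x_j)+\gamma_j+\eta(x_j,\xi_{j+1})\big)+\OO(\eps).
\]
Take $\gamma(s)=\gamma_{\lfloor s/\eps\rfloor}$. The integral over the last incomplete step is $\OO(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We may assume $p\ge2$. Write $\OO_p(a)$ for a process whose supremum over $[0,T]$ has $L^p$ norm at most $Ca$.

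\emph{Step 1: evaluating the noise along $\bar x$.}
Let $w^X=\sqrt\eps\,G\int_0^\cdot\sigma(X)\,dW$ be the input of $X$. By BDG, both $w^\eps$ and $w^X$ are $\OO_p(\sqrt\eps)$. Proposition \ref{prop:lip} gives
\begin{equation}\label{half}
x^\eps-\bar x=\OO_p(\sqrt\eps),\qquad X-\bar x=\OO_p(\sqrt\eps).
\end{equation}
The vectors $\eta(x_j,\xi_{j+1})-\eta(\bar x_{j\eps},\xi_{j+1})$ are martingale differences bounded by $2L|x_j-\bar x_{j\eps}|$, and $\sigma$ is Lipschitz. Put $\zeta_j=\zeta(j\eps,\xi_{j+1})$ and $\bar\sigma_s=\sigma(\bar x_s)$. A second application of BDG, with \eqref{half}, gives
\begin{equation}\label{frozen}
w^\eps(t)=-\eps G\sum_{j<\lfloor t/\eps\rfloor}S(j\eps)\zeta_j+\OO_p(\eps),\qquad
w^X(t)=\sqrt\eps\,G\int_0^t\bar\sigma_s\,dW_s+\OO_p(\eps).
\end{equation}
Each of these estimates involves only the samples or only $W$. They therefore hold under any coupling of the two.

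\emph{Step 2: the coupling.}
Apply Theorem \ref{thm:Z} to $(\zeta_j)$. To retain the samples, draw $(N_j)$ from its conditional law given $(\zeta_j)$ on an extension of their probability space. Using independent Brownian bridges, construct a $q$-dimensional Brownian motion $\widetilde W$ with $\widetilde W_{(j+1)\eps}-\widetilde W_{j\eps}=-\sqrt\eps N_j$. Let $W^\circ$ be an independent $d$-dimensional Brownian motion, and let $\bar\sigma^+$ be the pseudoinverse of $\bar\sigma$. Set
\[
W_t=\int_0^t\bar\sigma_s^+S(s)\,d\widetilde W_s+\int_0^t(I-\bar\sigma_s^+\bar\sigma_s)\,dW^\circ_s .
\]
Since $SS^\top=\bar\sigma^2$, the integrands are bounded and $W$ has quadratic variation $tI$. So $W$ is a Brownian motion. The ranges of $S$ and $\bar\sigma$ agree, so $\bar\sigma\,dW=S\,d\widetilde W$. Let $X$ be the strong solution of \eqref{sdi} driven by this $W$.

\emph{Step 3: comparison of the inputs.}
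The function $S$ is bounded and has bounded variation. Summation by parts and Theorem \ref{thm:Z} give
\[
\eps\sum_{j<\lfloor t/\eps\rfloor}S(j\eps)(\zeta_j-N_j)=\OO_p\big(\eps\log(1/\eps)\big).
\]
Moreover,
\[
-\eps\sum_{j<\lfloor t/\eps\rfloor}S(j\eps)N_j=\sqrt\eps\int_0^tS(s)\,d\widetilde W_s+\OO_p\big(\eps\sqrt{\log(1/\eps)}\big).
\]
Indeed, replacing $S$ by its values on the grid costs $\OO_p(\eps^{3/2})$ by BDG. The incomplete last step is bounded by the largest of $\OO(1/\eps)$ suprema of Gaussian martingales, each of variance $\OO(\eps^2)$.

Together with \eqref{frozen}, these estimates give $w^\eps-w^X=\OO_p(\eps\log(1/\eps))$. Propositions \ref{prop:lip} and \ref{prop:delta} yield the same bound for $x^\eps-X$. Since $z_k=Ax_k+\OO(\eps)$, this proves \eqref{strong}. The weak bound follows from Cauchy--Schwarz and the moment bounds on $x_k$ and $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
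Assumptions I and III hold. Since $A^\top A=\operatorname{diag}(2,3)$, we have $\Mh=\operatorname{diag}(m_1,m_2)$ with $m_1,m_2>0$. Also
\[
V_0'(x)=x-(2,0),\qquad \eta(x,\xi)=(0,\xi),\qquad h(x)=|x^{(2)}|+2\max\big(|x^{(1)}|,|x^{(2)}|\big).
\]

\emph{Step 1: the iterates stay near the origin.}
For $|a|\le1$ we have $(2,a)=A^\top(a,1,1)\in\partial h(0)$. Taking $a=0$ shows that $\bar x\equiv0$. Taking $\gamma(s)=(2,-\xi_{\lfloor s/\eps\rfloor+1})$ shows that the zero path is also a $0$-solution with input $-G\int_0^t(0,\xi_{\lfloor s/\eps\rfloor+1})\,ds$. This input differs from $w^\eps$ by $\OO(\eps)$. Propositions \ref{prop:lip} and \ref{prop:delta} give
\begin{equation}\label{stuck}
\max_{k\le T/\eps}|x_k|\le C\eps\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: the equations for $X$.}
With $\gamma_t\in\partial h(X_t)$, the inclusion \eqref{sdi} gives
\begin{align}
X^{(1)}_t&=\frac1{m_1}\int_0^te^{-(t-s)/m_1}\big(2-\gamma^{(1)}_s\big)ds,\label{X1}\\
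m_2\,dX^{(2)}_t&=-\big(X^{(2)}_t+\gamma^{(2)}_t\big)dt+\sqrt\eps\,dW^{(2)}_t .\label{X2}
\end{align}
Here $|\gamma^{(1)}|\le2$ and $|\gamma^{(2)}|\le3$, and $\gamma^{(1)}=0$ whenever $|X^{(2)}|>|X^{(1)}|$. In particular, the integrand in \eqref{X1} is nonnegative and $X^{(1)}\ge0$. By \eqref{half}, $\sup_{t\le T}|X_t|\le1$ with probability tending to one.

\emph{Step 3: a large excursion occurs.}
Put
\[
t_*=\eps\lfloor T/\eps\rfloor,\qquad D=14+3m_2,\qquad \ell=\frac{\eps\log(1/\eps)}{2D^2}.
\]
In $[0,t_*]$ take $\lfloor t_*/(3\ell)\rfloor$ nonoverlapping blocks, each made of three consecutive intervals of length $\ell$. Call a block \emph{good} if $\sqrt\eps\,W^{(2)}$ increases by at least $D\ell$ across the middle interval and has oscillation at most $\ell$ on each outer interval.

The first event has probability $\mathbb P(N\ge a)$, where $N$ is standard normal and $a^2=D^2\ell/\eps=\frac12\log(1/\eps)$. For small $\eps$ this is at least $e^{-a^2}=\sqrt\eps$. The other two events have probability tending to one, because $\sqrt{\eps\ell}=o(\ell)$. By independence of increments, the blocks are good independently, each with probability at least $\sqrt\eps/2$. Their number is of order $1/(\eps\log(1/\eps))$. Hence some block is good with probability tending to one.

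\emph{Step 4: the first coordinate records the excursion.}
Suppose that some block is good and that $\sup_{t\le T}|X_t|\le1$. For any $s$ in its first interval and $s'$ in its third, \eqref{X2} gives
\[
m_2\big(X^{(2)}_{s'}-X^{(2)}_s\big)\ge(D-2)\ell-4\cdot3\ell=3m_2\ell .
\]
So the two outer intervals cannot both contain a time at which $|X^{(2)}|\le\ell$. Let $J$ be an outer interval on which $|X^{(2)}|>\ell$ throughout.

If $X^{(1)}\ge\ell$ at some time in $J$, then \eqref{X1} gives $X^{(1)}_{t_*}\ge e^{-T/m_1}\ell$. Otherwise $\gamma^{(1)}=0$ almost everywhere on $J$, and \eqref{X1} gives $X^{(1)}_{t_*}\ge2m_1^{-1}e^{-T/m_1}\ell$. Since $X^{(1)}\ge0$ on every path, for small $\eps$ we obtain
\[
\E X^{(1)}_{t_*}\ge\tfrac12\,e^{-T/m_1}\min(1,2/m_1)\,\ell .
\]
Together with \eqref{stuck}, this proves the theorem.
\end{proof}

\end{document}
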